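# Frequency $k$ Takes $k^2$ Steps: A Sharp Frequency Principle for General Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frequency Principle (F-Principle) says that deep neural networks (DNNs) fit low frequencies before high ones. The length of the delay is known in the kernel regime. We prove that stable, monotone gradient descent needs at least order $k^2$ steps to learn frequency $k$. This holds for every depth, width, Lipschitz activation, input dimension and target, without linearization and without a bound on the trajectory. For Gaussian initialization the estimate is uniform from the feature-learning scaling to the kernel scaling, up to logarithms of the width. For ReLU networks the law persists at the edge of stability and with mini-batches. The exponent $2$ is optimal. In one dimension and for $0<s<1$, a target can be learned with loss $O(n^{-s})$ after $n$ steps if and only if it lies in the Besov space $B^s_{2,\infty}$. A two-layer network attains this rate, so neither depth nor feature learning improves the exponent. We also show that for ReLU networks the cross-entropy of two touching classes cannot decay with an exponent above $1/2$.

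## 1 Introduction

Neural networks trained by gradient descent usually fit the low frequencies of a target first (Xu et al., 2020; Rahaman et al., 2019). Luo, Ma, Xu and Zhang (2019) studied this phenomenon for general DNNs. They showed that the share of high frequencies in the change of the loss decays polynomially in the frequency. Their theorems assume a bounded trajectory, and their constants depend on that trajectory and hence on the target. They do not say how many steps frequency $k$ requires.

For the neural tangent kernel (NTK) of Jacot et al. (2018), the answer is known. On the circle, a ReLU network of any fixed depth needs order $k^2$ steps (Basri et al., 2019; Cao et al., 2021; Bietti and Bach, 2021). Lower bounds on learning times are also known for certain two-layer networks (Zhang et al., 2025) and for linear approximation classes (Wang and Gu, 2026). For deep networks, the lower bounds of Shamir (2018) and Malach et al. (2021) rest on the gradient being uninformative. They do not apply when the target has a low-frequency part that moves the parameters far from their initial values.

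There are reasons to expect that deep networks could then do much better. Depth $O(\log k)$ suffices to represent $k$ oscillations (Telgarsky, 2016). Solvable models predict that feature learning and depth improve the decay exponent of the loss on rough targets (Bordelon et al., 2025; Watanabe et al., 2026).

In this work we show that the $k^2$ law holds for general DNNs as long as the step size is stable. We treat three stages of training.

- In the **monotone stage**, the output after $N$ steps satisfies the Bernstein inequality $\|\nabla_x h_N\|\le C\sqrt N$, like a bounded trigonometric polynomial of degree $\sqrt N$. The constant does not depend on the step size (Theorem 1).
- In the **edge-of-stability stage**, where the loss oscillates, the same inequality holds for ReLU networks (Theorem 2). A variant limits the decay of the cross-entropy (Theorem 3).
- In the **final stage**, the smoothness of the target bounds the decay exponent of the loss. In one dimension this bound is attained for every target (Theorem 4). For targets that are rough at all scales, no step-size schedule improves it (Theorem 5).

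The mechanism is as follows. A shift of the first-layer bias translates the output. A high-frequency output therefore forces either a sharp loss or a large first layer, as Ma and Ying (2021) observed; see also Mulayoff et al. (2021). This fact alone gives no learning time, because the step size $\eta$ may be small and the weights may grow. However, stability bounds the sharpness by $O(1/\eta)$, while $N$ steps move the weights by $O(\sqrt{\eta N})$, and $\eta$ cancels.

This argument leaves out runs that stay close to the initialization. For those we prove that a Gaussian deep ReLU network is nearly Lipschitz at its initial point, as a map from parameters to $H^1$ (Lemma 3).

## 2 Preliminaries

### 2.1 Deep Neural Networks

We consider a network with $H\ge2$ layers of arbitrary widths and a scalar output. Set $y^{(0)}=x\in\mathbb R^d$ and
$$z^{(l)}=W^{(l)}y^{(l-1)}+b^{(l)}\quad(1\le l\le H),\qquad y^{(l)}_i=\sigma^{(l)}_i(z^{(l)}_i)\quad(1\le l<H).$$
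The vector $\theta$ collects all weights and biases. The hypothesis function is
$$h(x,\theta)=\alpha F(x,\theta),\qquad F=z^{(H)},$$
where $\alpha\ge1$ is a fixed output scale. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for operator norms, and $\nabla$ for the gradient in $x$.

**Example 1 (Gaussian networks).** All hidden layers have width $m\ge3$. All initial weights and biases are independent $\mathcal N(0,1/m)$ variables. Every activation is $z\mapsto\sigma(\sqrt m\,z)/\sqrt m$, where $\sigma$ is ReLU or a $C^2$ function with $|\sigma'|\le1$ and $\sigma''$ bounded, such as tanh.

The scale $\alpha=1$ gives the maximal update parametrization, in which features are learned (Yang and Hu, 2021). The scale $\alpha=\sqrt m$ gives the NTK parametrization. We allow every $\alpha\in[1,\sqrt m]$.

### 2.2 Loss Function and Training Dynamics

Let $\mu$ be a probability measure on $\Omega=[-1,1]^d$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For a target $f\in L^2(\mu)$, the loss is $L(\theta)=\frac12\|h(\cdot,\theta)-f\|^2$. Define
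$$J(\theta)v=v\cdot\nabla_\theta h(\cdot,\theta)\in L^2(\mu),\qquad \lambda(\theta)=\|J(\theta)\|_{\rm op}^2 .$$
The *sharpness* $\lambda(\theta)$ is the top eigenvalue of the Gauss–Newton matrix, or equivalently of the tangent kernel at $\theta$. Taking $v$ along the output bias shows that
$$\lambda(\theta)\ge\alpha^2. \tag{1}$$

Gradient descent is the iteration
$$\theta_{n+1}=\theta_n-\eta_ng_n,\qquad g_n=J(\theta_n)^*r_n,$$
where $h_n=h(\cdot,\theta_n)$ and $r_n=h_n-f$. We write $L_n=L(\theta_n)$ and $\delta_n=L_n-L_{n+1}$. The number of steps is $N\ge1$.

### 2.3 Assumptions

Fix constants $\Lambda\ge1$, $S\ge1$ and $0<\gamma\le1$. Assumption 1 is in force throughout.

**Assumption 1 (activations and density).** Each activation is $1$-Lipschitz, and is $C^1$ except at finitely many points. At these points its derivative is assigned a value in $[-1,1]$, which is $0$ for ReLU. The gradient $\nabla_\theta h$ is computed by backpropagation. The measure $\mu$ has a density on $\Omega$ bounded above and below by positive constants.

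**Assumption 2 (regular initialization).** We have $|W_0^{(1)}|\le\Lambda$, $\|W_0^{(l)}\|_{\rm op}\le\Lambda$ for $l\ge2$, and
$$\|\nabla h(\cdot,\theta)\|\le\Lambda(1+\alpha|\theta-\theta_0|)\quad\text{whenever }|\theta-\theta_0|\le1 .$$

**Assumption 3 (stability).** The step size is a constant $\eta$, and $\eta\lambda(\theta_N)\le S$.

**Assumption 4 (descent).** We have $\delta_n\ge\gamma\eta_n|g_n|^2$ for all $n<N$.

**Remark 1.** Assumption 2 does not involve the target or the training. Every initialized network satisfies it for some $\Lambda$, by Lemma 3. Assumption 3 with $S=2$ is the linear stability condition for the residual. Cohen et al. (2021) found experimentally that gradient descent keeps the top Hessian eigenvalue below or close to $2/\eta$. Assumption 4 is the usual sufficient decrease condition, and Theorems 2 and 3 do not need it.

### 2.4 Regularity

The first lemma is a version of the inequality of Ma and Ying (2021), with the top eigenvalue in place of the trace.

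**Lemma 1.** For every $\theta$, we have $\|\nabla h(\cdot,\theta)\|^2\le|W^{(1)}|^2\lambda(\theta)$. The same holds if $\mu$ is replaced on both sides by any finite absolutely continuous measure on $\Omega$.

*Proof.* The chain rule in $x$ holds almost everywhere. Indeed, on a set where a pre-activation equals an exceptional point, both it and its activation have zero gradient almost everywhere. Hence $\partial_{x_j}h=J(\theta)v_j$, where the $b^{(1)}$-component of $v_j$ is the $j$-th column of $W^{(1)}$ and its other components vanish. Take squared norms and sum over $j$. ∎

**Lemma 2.** Under Assumption 2, every $\theta$ satisfies
$$\|\nabla h(\cdot,\theta)\|\le\Lambda+2\Lambda\sqrt{\lambda(\theta)}\,|\theta-\theta_0|.$$

*Proof.* Let $D=|\theta-\theta_0|$. If $D\le1$, use Assumption 2 and (1). If $D>1$, then $|W^{(1)}|\le\Lambda+D\le2\Lambda D$, and Lemma 1 applies. ∎

**Lemma 3.**

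(a) Every network satisfies Assumption 2 with $\Lambda=\alpha(1+|W_0^{(1)}|)\prod_{l\ge2}(1+\|W_0^{(l)}\|_{\rm op})$.

(b) For every $\varepsilon>0$ there is $C=C(\varepsilon,d,H,\sigma,\mu)$ with the following property. With probability at least $1-\varepsilon$, the network of Example 1 satisfies Assumption 2 for all $\alpha\in[1,\sqrt m]$, with
$$\Lambda=C\min\{\alpha,(\log m)^C\}.$$

The difficulty in (b) is the ReLU case. At a fixed input, the standard estimate allows a perturbation of size $D$ to flip a fraction $D^{2/3}$ of the neurons (Allen-Zhu et al., 2019). We show that in $L^2(\mu)$ the fraction is only of order $D$, up to logarithms.

We use three standard facts about Gaussian variables (see Vershynin, 2018).

- **Concentration.** A $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\kappa^2)}$.
- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(X'_s-X'_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup X'$.
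- **Matrix norms.** A $p\times q$ matrix with independent $\mathcal N(0,1/m)$ entries has expected operator norm at most $(\sqrt p+\sqrt q)/\sqrt m$.

*Proof.* Part (a) follows from $|\nabla h|\le\alpha\prod_l\|W^{(l)}\|_{\rm op}$. It gives the bound $C\alpha$ in (b), and hence all of (b) for bounded $m$.

Write $A\lesssim B$ for $A\le C(\log m)^CB$. It remains to show that, with probability tending to one as $m\to\infty$,
$$\|\nabla F(\cdot,\theta)\|\lesssim D\quad\text{whenever }|\theta-\theta_0|\le D, \tag{2}$$
for each of the $O(\log m)$ powers of two $D\in[m^{-1/2},1]$. Indeed, (2) gives $\|\nabla h\|\lesssim\alpha(|\theta-\theta_0|+m^{-1/2})$, and $\alpha\le\sqrt m$.

The symbol $\Delta$ denotes the value at $\theta$ minus the value at $\theta_0$. With probability $1-O(e^{-cm})$, all initial weight matrices and bias vectors have operator norm at most $3$. Then, for $x\in\Omega$ and $|\theta-\theta_0|\le D$,
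$$|y^{(l)}|+|\nabla F|\le C,\qquad |\Delta y^{(l)}|+|\Delta z^{(l)}|\le CD,$$
and each $y^{(l)}$ is $C$-Lipschitz in $x$. Whenever we condition on some layers, we assume these norm bounds for those layers.

*Step 1: the initial forward and backward vectors are spread out.* Let $\Sigma^{(l)}$ be the diagonal matrix of activation derivatives in layer $l$. Then
$$\partial_{x_j}F=W^{(H)}\Sigma^{(H-1)}W^{(H-1)}\cdots\Sigma^{(1)}W^{(1)}e_j. \tag{3}$$
At $\theta_0$, write this product as $q^{(l)\top}\Sigma^{(l)}p^{(l)}$, and fix $x$.

Given the layers below $l$, each coordinate of $p^{(l)}$ is a centered Gaussian of variance at most $C/m$. Given the hidden layers, the same is true of $\partial_{x_j}F$ and of each coordinate of $q^{(l)}$, since these are linear in $W_0^{(H)}$. Gaussian tails, Fubini's theorem and Markov's inequality show that, with probability tending to one,
$$\max_i|p^{(l)}_i|+\max_i|q^{(l)}_i|+|\partial_{x_j}F(x,\theta_0)|\lesssim m^{-1/2} \tag{4}$$
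outside a set of inputs of $\mu$-measure at most $m^{-10}$. That set contributes at most $Cm^{-5}$ to (2).

*Step 2: reduction to the activation derivatives.* Write the factors of (3), from right to left, as $A_r=A_r^0+E_r$, where $A_r^0$ is the value at $\theta_0$. Grouping the terms of the expanded product by their first and last perturbed factors gives
$$\Delta\partial_{x_j}F=\sum_rA^0_{>r}E_rA^0_{<r}e_j+\sum_{r<r'}A^0_{>r'}E_{r'}(A_{r'-1}\cdots A_{r+1})E_rA^0_{<r}e_j .$$
Here $A^0_{>r}$ and $A^0_{<r}$ are the products of the initial factors on either side of position $r$.

A weight factor has $\|E_r\|_{\rm op}\le D$. For a diagonal factor $E=\Delta\Sigma^{(l)}$, put $\nu_l(x)=\frac1m\sum_i|E_{ii}|$. Since $|E_{ii}|\le2$, (4) gives
$$|q^{(l)\top}Ep^{(l)}|\lesssim\nu_l,\qquad |Ep^{(l)}|+|Eq^{(l)}|\lesssim\sqrt{\nu_l}.$$
With $\nu=\sum_l\nu_l$, the first sum is therefore $\lesssim D+\nu$ in absolute value, and the second is $\lesssim(D+\sqrt\nu)^2\lesssim D+\nu$. So (2) follows once $\|\nu_l\|\lesssim D$ for each $l$.

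For smooth $\sigma$ we have $|E_{ii}|\le C\sqrt m\,|\Delta z^{(l)}_i|$. Thus $\nu_l\le CD$, which finishes this case.

From now on $\sigma$ is ReLU and $l$ is fixed. Put
$$Z_i(x)=\sqrt m\,z_i^{(l)}(x,\theta_0),\qquad \epsilon_i=\sqrt m\sup_{x\in\Omega}|\Delta z_i^{(l)}(x)|.$$
Then
$$\nu_l(x)\le\tfrac1m\#\{i:|Z_i(x)|\le\epsilon_i\}. \tag{5}$$

*Step 3: most neurons move little, uniformly in the input.* We claim that, simultaneously for all $|\theta-\theta_0|\le D$,
$$\tfrac1m\textstyle\sum_i\epsilon_i^2\lesssim D^2. \tag{6}$$
We start from
$$\Delta z^{(l)}=W_0^{(l)}\Delta y^{(l-1)}+\big(\Delta W^{(l)}y^{(l-1)}(x,\theta)+\Delta b^{(l)}\big). \tag{7}$$
The $i$-th coordinate of the bracket is at most $C|\Delta W_i^{(l)}|+|\Delta b_i^{(l)}|$ in absolute value, so the bracket contributes at most $CD^2$ to (6). The first term vanishes for $l=1$.

For $l\ge2$, condition on the layers below $l$, and let $w_1,\dots,w_m$ be the rows of $W_0^{(l)}$. For $x_1,\dots,x_m\in\Omega$, a vector $c\in\mathbb R^m$ with $|c|\le1$, and $1\le r<l$, define
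$$V_r=\sup_{|\theta-\theta_0|\le D}\ \sum_ic_i\,w_i\cdot\Delta y^{(r)}(x_i).$$
By duality, it suffices to show that $V_{l-1}\lesssim D$ uniformly in $(x_i)$ and $c$.

First fix $(x_i)$ and $c$. Since ReLU is $1$-Lipschitz, the Sudakov–Fernique inequality bounds $\mathbb EV_r$ by the same expectation with $\Delta z^{(r)}$ in place of $\Delta y^{(r)}$. Split $\Delta z^{(r)}$ as in (7).

- The first part contributes at most $3\,\mathbb EV_{r-1}$, again by Sudakov–Fernique. It contributes nothing if $r=1$.
- The second part equals the Frobenius product of $(\Delta W^{(r)},\Delta b^{(r)})$ with $W_0^{(l)\top}U$, where $U$ has rows $c_i\,(y^{(r-1)}(x_i,\theta),1)$. Since $|U|\le C$, this is at most $CD\|W_0^{(l)}\|_{\rm op}$.

By induction, $\mathbb EV_{l-1}\le CD$. Moreover, $V_{l-1}$ is a $CD/\sqrt m$-Lipschitz function of the standard Gaussian matrix $\sqrt m\,W_0^{(l)}$. It therefore exceeds its mean by $tD\sqrt{\log m}$ with probability at most $\exp(-t^2m\log m/C)$.

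Now restrict each $x_i$ to an $m^{-2}$-net of $\Omega$, and $c$ to a $\frac12$-net of the unit ball. This costs an additive error $Cm^{-3/2}$ and a factor $2$. There are at most $\exp(Cm\log m)$ choices. A union bound, with $t$ a large constant, proves (6).

*Step 4: the neighborhoods of the zero sets overlap little.* Define $T_t:L^2(\mu)\to\mathbb R^m$ by
$$(T_t\psi)_i=m^{-1/2}\int_{\{|Z_i|\le t\}}\psi\,d\mu .$$
We claim that, with probability tending to one,
$$\|T_t\|_{\rm op}\lesssim t\quad\text{for all powers of two }t\ge m^{-1/2}. \tag{8}$$
This is trivial for $t\ge1$, so let $t<1$. All quantities in this step are taken at $\theta_0$.

We first show that the layers do not collapse distances. Fix $x,x'$. Given the previous layers, the rescaled pre-activations $(Z,Z')$ of a neuron at $x,x'$ form a centered Gaussian pair. The standard deviation $\tau$ of $Z-Z'$ is the distance between the two inputs of the layer. The identity
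$$|\sigma(Z)-\sigma(Z')|+|\sigma(-Z)-\sigma(-Z')|=|Z-Z'|$$
and symmetry give
$$\mathbb P\big(|\sigma(Z)-\sigma(Z')|\ge\tau/2\big)\ge\tfrac12\mathbb P(|Z-Z'|\ge\tau)>\tfrac17 .$$
With probability $1-e^{-cm}$, at least $m/8$ neurons have this property, and then the two outputs of the layer are at distance at least $\tau/\sqrt{32}$. Iterate over the layers, and apply Fubini's theorem and Markov's inequality. With probability tending to one, $y=y^{(l-1)}$ satisfies $|y(x)-y(x')|\ge c|x-x'|$ outside a set of pairs of measure at most $m^{-10}$. Condition on lower layers with this property.

The operator $T_t^*T_t$ has kernel
$$K_t(x,x')=\tfrac1m\#\{i:|Z_i(x)|\le t,\ |Z_i(x')|\le t\}.$$
Let $\bar K_t$ be its conditional mean. The $Z_i$ are independent centered Gaussian fields with covariance $1+y(x)\cdot y(x')$. Their variance is at least $1$, and their covariance determinant at $x,x'$ is at least $|y(x)-y(x')|^2$. Bounding the Gaussian densities gives, outside the exceptional pairs,
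$$\bar K_t(x,x')\le\min\Big\{t,\frac{t^2}{|y(x)-y(x')|}\Big\}\le\frac{Ct^2}{t+|x-x'|}.$$
The exceptional pairs contribute at most $m^{-5}$ in Hilbert–Schmidt norm. Since $\mu$ has bounded density, Schur's test yields $\|\bar K_t\|_{\rm op}\lesssim t^2$. By independence,
$$\mathbb E\|K_t-\bar K_t\|_{\rm HS}^2\le\frac1m\iint\bar K_t\,d\mu\,d\mu\lesssim\frac{t^2}m\le t^4 .$$
Markov's inequality with a factor $(\log m)^2$, and a union bound over the $O(\log m)$ values of $t$, prove (8).

*Step 5: conclusion.* Round $\max\{\epsilon_i,m^{-1/2}\}$ up to a power of two $t_i$, and let $m_t=\#\{i:t_i=t\}$. By (6), $t^2m_t/m\lesssim D^2$, and only $O(\log m)$ values of $t$ occur. For $\psi\ge0$ with $\|\psi\|=1$, (5) and (8) give
$$\int\nu_l\psi\,d\mu\le m^{-1/2}\sum_t\sum_{i:\,t_i=t}(T_t\psi)_i\le\sum_t\sqrt{m_t/m}\;\|T_t\|_{\rm op}\lesssim D .$$
Hence $\|\nu_l\|\lesssim D$. ∎

## 3 Main Results

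### 3.1 Characterization of F-Principle

Fix a Lipschitz cutoff $\chi$ on $\mathbb R^d$ that vanishes outside $\Omega$. The size of a function $v$ above frequency $k$ is
$$Q_k(v)=\Big(\int_{|\xi|>k}|\widehat{\chi v}(\xi)|^2\,d\xi\Big)^{1/2}.$$
For Lipschitz $v$, Plancherel's theorem gives
$$Q_k(v)\le C_\chi(\|v\|+\|\nabla v\|)/k, \tag{9}$$
where $C_\chi$ depends only on $\chi$ and $\mu$. We say that the frequencies above $k$ are *half learned* at step $N$ if $Q_k(h_N-f)\le\frac12Q_k(f)$.

For decay rates we use the $K$-functional
$$\omega(f,k)=\inf_{v\in H^1(\Omega)}\big(\|f-v\|+\|\nabla v\|/k\big).$$
It is equivalent to the $L^2$ modulus of continuity of $f$ at scale $1/k$ (Johnen and Scherer, 1977). For $0<s<1$, the Besov space $B^s_{2,\infty}$ consists of those $f$ with $\sup_{k\ge1}k^s\omega(f,k)<\infty$.

### 3.2 Main Theorems

**Monotone Stage**

**Theorem 1 (the $k^2$ law).** Under Assumptions 2, 3 and 4,
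$$\|\nabla h_N\|\le\Lambda+2\Lambda\sqrt{S/\gamma}\,\sum_{n<N}\sqrt{L_n-L_{n+1}}. \tag{10}$$
If $\|f\|\le Y$ and $\|r_0\|\le Y$ with $Y\ge1$, then for every $k>0$,
$$Q_k(h_N)\le5C_\chi\Lambda Y\sqrt{S/\gamma}\;\frac{\sqrt N}k. \tag{11}$$
In particular, the frequencies above $k$ can be half learned at step $N$ only if
$$N\ge\frac{\gamma\,Q_k(f)^2}{100\,C_\chi^2\Lambda^2Y^2S}\;k^2 .$$

**Corollary 1.** For the Gaussian networks of Example 1, the following holds with probability at least $1-\varepsilon$, simultaneously for all $\alpha\in[1,\sqrt m]$, all targets with $\|f\|\le1$ and all step sizes. If a run satisfying Assumptions 3 and 4 half learns the frequencies above $k$, then
$$N\ge\frac{Q_k(f)^2\,k^2}{C\min\{\alpha^2,(\log m)^C\}}.$$
Here $C$ depends only on $\varepsilon,d,H,\sigma,\mu,\chi,S,\gamma$.

**Edge-of-Stability Stage**

For ReLU networks the loss need not decrease, and the data may change at every step. This covers mini-batches, noisy labels and curricula. Let $u=(W^{(1)},b^{(1)},\dots,b^{(H)})$. In Example 1, $\mathbb E|u_0|^2\le d+H$.

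**Theorem 2 (the $k^2$ law without descent).** Let all activations be ReLU, and let Assumption 3 hold. Let step $n$ use the square loss of an arbitrary probability measure $\mu_n$ on $\Omega$ and an arbitrary target $f_n$. Let $\lambda_n$ be the sharpness at $\theta_n$ computed with $\mu_n$. Suppose that for all $n<N$,
$$\eta\lambda_n\le S,\qquad\|f_n\|_{L^2(\mu_n)}\le Y,\qquad\|h_n-f_n\|_{L^2(\mu_n)}\le Y .$$
Then, for every depth and all widths,
$$\|\nabla h_N\|^2\le S\big(|u_0|^2/\eta+2SY^2N\big). \tag{12}$$
If $|u_0|$ and all $\|W_0^{(l)}\|_{\rm op}$ are at most $R$, then $\|\nabla h_N\|^2\le CN$. The constant $C=C(d,H,R,\alpha,S,Y)$ is independent of $\eta$ and of the widths.

By (9), this again gives $Q_k(h_N)=O(\sqrt N/k)$ when $\|h_N\|$ is bounded.

For classification, let $f:\Omega\to\{-1,1\}$ be measurable, and let $p_0>0$ be the mass of the smaller class. With $\ell(t)=\log(1+e^{-t})$, the loss and its Gauss–Newton sharpness are
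$$\tilde L=\int\ell(fh)\,d\mu,\qquad\tilde\lambda(\theta)=\max_{|v|=1}\int\ell''(h)\,(J(\theta)v)^2\,d\mu .$$

**Theorem 3 (cross-entropy).** Let all activations be ReLU, and run gradient descent on $\tilde L$ with step size $\eta$ and gradients $\tilde g_n$. Let $N\ge3$. Suppose that $\eta\tilde\lambda(\theta_N)\le S$ and that $\eta|\tilde g_n|^2\le S\tilde L_n$ for $n<N$. Then
$$\tilde L_N\Big(\frac{|u_0|^2}\eta+(S+2\log N)\Big(1+\sum_{n<N}\tilde L_n\Big)\Big)\ge\frac{c\,p_0^2}S, \tag{13}$$
where $c>0$ depends only on $\mu$. If the hypotheses hold for all $N$, then $\tilde L_n=O(n^{-\beta})$ is impossible for $\beta>1/2$.

The condition on $\tilde g_n$ says that the first-order prediction of the decrease is at most $S$ times the loss. It allows the loss to increase.

**Final Stage**

The next theorem has the form of the classical inverse and direct theorems for trigonometric approximation (DeVore and Lorentz, 1993), with $\sqrt N$ in place of the degree.

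**Theorem 4 (inverse and direct theorems).**

(a) Under Assumptions 2, 3 and 4,
$$\omega(f,\sqrt N)\le\frac{7\Lambda\sqrt{S/\gamma}}{\sqrt N}\Big(1+\sum_{n<N}\frac{\|r_n\|}{\sqrt{n+1}}\Big).$$

(b) Let $d=1$. There is a sequence of initialized two-layer ReLU networks and step sizes, independent of the target, with the following property. For every $f$ and $N$, all sufficiently wide members satisfy Assumptions 2, 3 and 4 with $\Lambda=C$, $S=1$ and $\gamma=1/2$. They have $h_0=0$ and
$$\|r_n\|\le C\big(\omega(f,\sqrt n)+\|f\|/\sqrt n\big),\qquad1\le n\le N .$$
Here $C$ depends only on $\mu$.

For $f(x)=\cos(\pi kx)$ with $k\ge1$, part (b) gives $\|r_n\|\le Ck/\sqrt n$. Thus the exponent $2$ in Theorem 1 is optimal.

Call $f$ *learnable with exponent $s$* if there are constants $\Lambda,S,\gamma,A$ such that, for every $N$, some network has a run satisfying Assumptions 2, 3 and 4 with $L_n\le A(n+1)^{-s}$ for all $n\le N$. The depth, widths, activations, output scale, initialization and step size may all depend on $f$ and $N$.

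**Corollary 2.** Let $0<s<1$. In every dimension, a target learnable with exponent $s$ lies in $B^s_{2,\infty}$. For $d=1$ the converse holds, and two-layer ReLU networks in the kernel regime suffice.

Finally, we allow arbitrary step sizes, which may be chosen adaptively.

**Theorem 5 (arbitrary schedules).** Let Assumptions 2 and 4 hold, and let $\eta_n\lambda(\theta_n)\le S$ for $n<N$. Suppose that $\omega(f,k)\ge2ak^{-s}$ for all $k\ge1$, where $a>0$ and $0<s<1$. Put $M=12H\Lambda\sqrt{S/\gamma}/(1-s)$. If $1\le n_0\le N$ and
$$\|r_n\|\le a(M\sqrt n)^{-s}\quad\text{for all }n_0\le n\le N,$$
then $N\le Cn_0^{1+3H/(1-s)}$, where $C$ depends only on $H,\Lambda,S,\gamma,s,a,L_0$. In particular, an infinite stable descent run has $\limsup_n n^sL_n\ge a^2M^{-2s}/2$.

### 3.3 Discussion and Illustrations

**Oscillatory targets.** A ReLU network of depth $O(j)$ represents a sawtooth with $2^j$ teeth. By (12), learning it requires $N+|u_0|^2/\eta\ge c\,4^j$, with $c$ independent of the depth. Adding low-frequency components to the target does not remove this bound. Neither does first training on coarser sawtooth functions.

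**Power-law spectra.** Let $f(x)=\sum_{j\ge1}j^{-s-1/2}\cos(\pi jx)$ with $0<s<1$. Projection onto the cosines with $j>k$ shows that $\omega(f,k)\ge ck^{-s}$. For such spectra on the circle, Bordelon et al. (2025) predict that feature learning raises the loss exponent of ReLU networks from $s$ to $2s/(1+s)$. On the interval, Theorem 5 excludes this as an asymptotic law of stable monotone gradient descent. There is no conflict with their solvable model. Its kernel grows like a power of time, so any fixed step size eventually becomes unstable.

**Scope.**

- Stability and descent are hypotheses on the run. We make no claim about runs that violate them.
- For general networks we prove that high frequencies are slow. We do not prove that low frequencies are learned, which fails for some initializations.
- Sharpness is proved in dimension one, for the square loss.
- All layers are trained with the same step size. Momentum and Adam are not covered.
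- If the first layer has entries of order one and $\alpha=1$, Theorem 1 applies, but $\Lambda$ grows with the width.

## 4 Proof of Theorems

### 4.1 F-Principle: Monotone Stage (Theorem 1)

**Proof of Theorem 1.** Assumption 4 gives
$$|\theta_{n+1}-\theta_n|=\eta_n|g_n|\le\sqrt{\eta_n\delta_n/\gamma}. \tag{14}$$
This is the discrete form of the energy estimate that Wojtowytsch and E (2020) used for two-layer networks. Put $P_N=\sum_{n<N}\sqrt{\delta_n}$. Then $|\theta_N-\theta_0|\le\sqrt{\eta/\gamma}\,P_N$, while $\sqrt{\lambda(\theta_N)}\le\sqrt{S/\eta}$. Lemma 2 gives (10).

By Cauchy–Schwarz, $P_N\le\sqrt{NL_0}\le Y\sqrt N$. Hence $\|\nabla h_N\|\le3\Lambda Y\sqrt{SN/\gamma}$. Also $\|h_N\|\le\|f\|+\|r_0\|\le2Y$, so (9) gives (11). If the frequencies above $k$ are half learned, then $Q_k(h_N)\ge Q_k(f)/2$, and the bound on $N$ follows. ∎

**Proof of Corollary 1.** Given the hidden layers, $F(x,\theta_0)$ is a centered Gaussian of variance $(1+|y^{(H-1)}|^2)/m$. Thus $\|h_0\|\le\sqrt m\,\|F(\cdot,\theta_0)\|\le C$ with probability at least $1-\varepsilon/2$. Combine Theorem 1 with Lemma 3(b), applied with $\varepsilon/2$. ∎

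### 4.2 F-Principle: Edge-of-Stability Stage (Theorems 2 and 3)

ReLU satisfies $\sigma(z)=\sigma'(z)z$. With the activation pattern frozen, $h$ is therefore linear in $u$, and its coefficients are the backpropagated derivatives. This gives Euler's identity
$$u\cdot\nabla_uh(x,\theta)=h(x,\theta)\quad\text{for all }x,\theta. \tag{15}$$
Its use to track weight norms is standard (Du et al., 2018).

**Proof of Theorem 2.** By (15),
$$|u_{n+1}|^2\le|u_n|^2-2\eta\int(h_n-f_n)h_n\,d\mu_n+\eta^2|g_n|^2 .$$
Pointwise, $-2(h_n-f_n)h_n\le f_n^2/2$. Also $\eta|g_n|^2\le\eta\lambda_nY^2\le SY^2$. Hence
$$|W_N^{(1)}|^2\le|u_N|^2\le|u_0|^2+2\eta SY^2N .$$
Lemma 1 and Assumption 3 give (12).

For the second claim, there is $C_1=C_1(d,H,R,\alpha)$ such that $|\nabla_\theta h|\le C_1$ and $|\nabla h|\le C_1$ for $x\in\Omega$ and $|\theta-\theta_0|\le1$. A step that starts in this ball has length at most $\eta C_1Y$. If $\eta NC_1Y\le1$, the iterates stay in the ball and $\|\nabla h_N\|\le C_1$. Otherwise $1/\eta<C_1YN$, and (12) gives the claim. ∎

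**Proof of Theorem 3.** For $T\ge1$ and all real $t$,
$$\frac1{1+e^t}\le\ell(t),\qquad\frac t{1+e^t}\le T\ell(t)+Te^{-T}.$$
The second inequality follows from the first for $t\le T$, and from $te^{-t}\le Te^{-T}$ for $t>T$. Take $T=\log N$. By (15),
$$|u_{n+1}|^2-|u_n|^2\le2\eta\int\frac{fh_n}{1+e^{fh_n}}\,d\mu+\eta^2|\tilde g_n|^2\le\eta(S+2\log N)\Big(\tilde L_n+\frac1N\Big).$$
Let $B$ be the factor multiplying $\tilde L_N$ in (13). Summing over $n$ gives $|u_N|^2\le\eta B$. Lemma 1, applied with the measure $\ell''(h_N)\,d\mu$, now yields
$$\int\ell''(h_N)|\nabla h_N|^2\,d\mu\le SB .$$

Let $p=(1+e^{-h_N})^{-1}$ and $E=\{f=1\}$. Then $\nabla p=\ell''(h_N)\nabla h_N$ and
$$\ell''(h_N)=p(1-p)\le|p-\mathbf 1_E|\le\ell(fh_N).$$
As in the argument of Modica and Mortola (1977), Cauchy–Schwarz gives $\int|\nabla p|\,d\mu\le(\tilde L_NSB)^{1/2}$. The $L^1$ Poincaré inequality on $\Omega$, with constant $C_\mu$, then implies
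$$p_0=\inf_{t\in\mathbb R}\|\mathbf 1_E-t\|_{L^1(\mu)}\le\tilde L_N+C_\mu(\tilde L_NSB)^{1/2}.$$
Note that $SB\ge1$. If $\tilde L_N\le1$, the right side is at most $(1+C_\mu)(\tilde L_NSB)^{1/2}$, which proves (13). If $\tilde L_N>1$, then (13) is immediate.

If $\tilde L_n=O(n^{-\beta})$ with $\frac12<\beta<1$, the left side of (13) tends to zero, a contradiction. Larger $\beta$ are excluded as a consequence. ∎

### 4.3 F-Principle: Final Stage (Theorems 4 and 5)

**Proof of Theorem 4(a).** Let $R_N=\sum_{n<N}\|r_n\|/\sqrt{n+1}$. Split the indices $n<N$ into the blocks $I_j=\{n:2^j\le n+1<2^{j+1}\}$. For each nonempty block, Cauchy–Schwarz gives
$$\sum_{n\in I_j}\sqrt{\delta_n}\le2^{j/2}\|r_{2^j-1}\| .$$
The sequence $\|r_n\|$ is nonincreasing. So for $j\ge1$ the right side is at most $2\sum_{n\in I_{j-1}}\|r_n\|/\sqrt{n+1}$, and for $j=0$ it equals $\|r_0\|$. Therefore $P_N\le3R_N$. Monotonicity also gives $\|r_N\|\le R_N/\sqrt N$. Insert these bounds and (10) into
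$$\omega(f,\sqrt N)\le\|r_N\|+\|\nabla h_N\|/\sqrt N .\qquad∎$$

**Proof of Theorem 4(b).** The dynamics is treated by the lazy training argument of Chizat et al. (2019); see Welper (2024) for related approximation rates. We must also check Assumptions 2, 3 and 4 with uniform constants. We may assume $f\ne0$.

Let $F=\sum_{i=1}^{2m}a_i\sigma(w_ix+b_i)+b$ and $\alpha=\sqrt m$. Place the knots at $x_i=x_{m+i}=-1+2(i-1)/m$ for $i\le m$. Initialize
$$w_i=m^{-1/2},\qquad b_i=-x_im^{-1/2},\qquad b=0,$$
with $a_i=m^{-1/2}$ for $i\le m$ and $a_i=-m^{-1/2}$ for $i>m$. Then $h_0=0$.

*Regularity.* Let $D=|\theta-\theta_0|\le1$ and $\epsilon_i=\sqrt m(|\Delta w_i|+|\Delta b_i|)$, so that $\sum_i\epsilon_i^2\le2mD^2$. Neuron $i$ can flip at $x$ only if $|x-x_i|\le\epsilon_i$. Let $\nu(x)$ be the number of such $i$, divided by $m$. Ordering each pair of neurons by the size of $\epsilon$ gives
$$\nu(x)^2\le\frac2{m^2}\sum_i\mathbf 1_{\{|x-x_i|\le\epsilon_i\}}\,\#\{j:|x-x_j|\le\epsilon_i\}\le\frac4{m^2}\sum_i\mathbf 1_{\{|x-x_i|\le\epsilon_i\}}(m\epsilon_i+1).$$
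Integration yields $\|\nu\|\le C(D+1/m)$. Direct differentiation gives
$$|\partial_xF|\le3D+\nu,\qquad|\nabla_\theta F|\le C,\qquad|\Delta\nabla_\theta F|^2\le C(D^2+\nu). \tag{16}$$
Both initial weight matrices have norm $\sqrt2$, so the first bound proves Assumption 2.

*Dynamics.* Put $G(\theta)=J(\theta)/\alpha$. By (16), we can fix $\eta_*>0$, independent of $m$, with $\eta_*\|G\|_{\rm op}^2\le\frac12$ on the unit ball around $\theta_0$. Take $\eta=\eta_*/m$. Then
$$\theta_{n+1}-\theta_n=-\eta_*m^{-1/2}G_n^*r_n,\qquad r_{n+1}=r_n-\eta_*\bar G_nG_n^*r_n,$$
where $G_n=G(\theta_n)$ and $\bar G_n$ is the average of $G$ along the step.

Fix $N$ and let $m\to\infty$. By induction, $\|r_n\|\le2^n\|f\|$ and $|\theta_n-\theta_0|=O(m^{-1/2})$ for $n\le N$. In particular, Assumption 3 holds. By (16), $G_n-G_0$ and $\bar G_n-G_0$ tend to zero in operator norm.

The kernel of $\eta_*G_0G_0^*$ is a Riemann sum that converges uniformly to
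$$K(x,x')=\eta_*\Big(1+\int_{-1}^1\big[\sigma(x-t)\sigma(x'-t)+(1+xx')\mathbf 1_{\{t<x\}}\mathbf 1_{\{t<x'\}}\big]\,dt\Big).$$
Hence $r_n\to\bar r_n=(I-K)^nf$.

Define $T:\mathbb R\times L^2(-1,1)\to L^2(\mu)$ by $T(c,\varphi)(x)=c+\int_{-1}^x\varphi$. Then $\eta_*TT^*\preceq K\preceq\frac12I$. The range of $T$ is dense, so $K$ is positive definite. Also $\bar r_n\ne0$. Consequently
$$\eta|g_n|^2\to\langle\bar r_n,K\bar r_n\rangle>0,\qquad\delta_n\to\langle\bar r_n,K\bar r_n\rangle-\tfrac12\|K\bar r_n\|^2\ge\tfrac34\langle\bar r_n,K\bar r_n\rangle .$$
So Assumption 4 holds with $\gamma=\frac12$ for large $m$.

*Rate.* We have
$$\|(I-K)^nT\|_{\rm op}^2\le\eta_*^{-1}\max_{0\le t\le1}t(1-t)^{2n}\le\frac1{\eta_*n}.$$
Every $v\in H^1$ equals $T(v(-1),v')$, and this preimage has norm at most $C(\|v\|+\|v'\|)$. Thus
$$\|\bar r_n\|\le\|f-v\|+C(\|v\|+\|v'\|)/\sqrt n .$$
Use $\|v\|\le\|f\|+\|f-v\|$ and take the infimum over $v$. Finally, take $m$ so large that $\|r_n-\bar r_n\|\le\|f\|/\sqrt N$ for $n\le N$. ∎

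**Proof of Corollary 2.** If $\|r_n\|=O((n+1)^{-s/2})$ with $s<1$, the sum in Theorem 4(a) is $O(N^{(1-s)/2})$. Hence $\omega(f,\sqrt N)=O(N^{-s/2})$. Since $\omega(f,\cdot)$ is nonincreasing, $f\in B^s_{2,\infty}$. The converse for $d=1$ follows from Theorem 4(b). ∎

**Proof of Theorem 5.** Put $B_n=\|\nabla h_n\|$ and $X_n=1+\alpha\sum_{j<n}|\theta_{j+1}-\theta_j|$. By (1) and Lemma 2,
$$\frac\alpha{\sqrt{\lambda(\theta_n)}}\le\min\Big\{1,\frac{2\Lambda X_n}{B_n}\Big\}.$$
Together with (14) and stability, this gives
$$X_{n+1}-X_n\le\sqrt{S\delta_n/\gamma}\;\min\Big\{1,\frac{2\Lambda X_n}{B_n}\Big\}. \tag{17}$$
In particular, $X_{n_0}\le1+\sqrt{Sn_0L_0/\gamma}$.

We next bound $B_n$ on both sides. Let $D=|\theta_n-\theta_0|$. If $D\le1$, then $B_n\le\Lambda X_n$. If $D>1$, then $B_n\le\alpha(\Lambda+D)^H\le(2\Lambda\alpha D)^H$. For the lower bound, take $k=M\sqrt n$ in
$$2ak^{-s}\le\omega(f,k)\le\|r_n\|+B_n/k .$$
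We obtain
$$a(M\sqrt n)^{1-s}\le B_n\le(2\Lambda X_n)^H,\qquad n_0\le n\le N. \tag{18}$$

Let $p\ge n_0$ be an integer with $2p\le N$. By Cauchy–Schwarz and (18),
$$\sum_{p\le n<2p}\frac{\sqrt{\delta_n}}{B_n}\le\frac{\sqrt p\,\|r_p\|}{a(M\sqrt p)^{1-s}}\le\frac1M .$$
Then (17) gives
$$\log\frac{X_{2p}}{X_p}\le\frac{2\Lambda\sqrt{S/\gamma}}M=\frac{1-s}{6H}.$$

Take $j=\lfloor\log_2(N/n_0)\rfloor$ and apply (18) at $n=2^jn_0$. Since $\sqrt2>e^{1/3}$,
$$a\,e^{(1-s)j/3}\le B_{2^jn_0}\le(2\Lambda X_{n_0})^He^{(1-s)j/6}.$$
Therefore
$$2^j\le\big((2\Lambda X_{n_0})^H/a\big)^{6/(1-s)}\le Cn_0^{3H/(1-s)}.$$
Since $N<2^{j+1}n_0$, the bound on $N$ follows. An infinite run must therefore have $\|r_n\|>a(M\sqrt n)^{-s}$ for infinitely many $n$, which is the last claim. ∎
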